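# Limits of Continuous Principal Component Tracking with Unconstrained Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Vetterli proposed following the Karhunen–Loève transform (KLT) of a slowly varying $N$-dimensional source by LMS-like updates of $K=N(N-1)/2$ unconstrained angles. This paper shows that for $N\ge3$ no continuous algorithm of this kind can follow all slowly varying sources. Let the transform be any continuous function on $\mathbb R^m$, and let the $m$ parameters be any continuous function of the source history. However slowly the eigenvectors must turn, any allowance of total rotation above $\pi(m/(N-2)+2)$ radians lets some source force a worst possible transform, with no coding gain. Thus about $N-2$ parameters are needed per half turn. About $N-1$ suffice to track one eigenvector exactly. With distinct eigenvalues, the number per half turn needed to track all eigenvectors is determined within a factor that tends to 2 as $N$ grows, and $K$ parameters fail on long drifts even if they are constrained. In the limit of small step size, the loss of coding gain extends to stochastic and quantized updates for Gaussian sources.

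## I. Introduction

Adaptive transform coding and adaptive Wiener filtering pose parallel problems: second-order moments drift, and a vector of parameters must follow them. In Wiener filtering the optimal parameters are a smooth function of the moments, and the lag of the LMS algorithm vanishes as the drift slows [1]. Goyal and Vetterli [2] carried this approach over to transform coding. They wrote the transform as a product of $K=N(N-1)/2$ Givens rotations and adapted the angles by unconstrained search. Their convergence theorems concern a fixed source and are local except when $N=2$. The intended application, which they simulated, is a slowly varying source.

One might hope for a general tracking guarantee from a better cost function, a better search, more memory, or more angles. This paper shows that for $N\ge3$ none of these can supply one, as long as the parameters are unconstrained and are computed continuously. There is always an arbitrarily slow source on which all coding gain is lost. Extra parameters postpone the failure, and we determine by how much: for long, slow drifts, the upper and lower bounds differ by the factor $(N-1)/(N-2)$.

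The closest earlier results concern rotations of three-dimensional space. Gottlieb [3] used the homology of loop spaces to show that every smooth map from a torus of angles to $SO(3)$ has singular points. Baker and Wampler [4] ruled out exact tracking by robot arm controllers that return closed paths to closed paths; see [5] for a survey. Xiang and Li [6] proved that a continuous, memoryless conversion from rotations to Euler angles makes an error of $180^\circ$ somewhere. Memory changes the problem, since their obstruction also holds for plane rotations, which one accumulated angle tracks forever. The bounds here allow arbitrary memory, inexact tracking, and arbitrarily slow drift, and they are quantitative in every dimension $N\geq 3$.

## II. Problem Definition, Strategy, and Outline

For orthogonal matrices $U$ and $V$, let $d(U,V)$ be the largest angle between $Ux$ and $Vx$ over unit vectors $x$. This metric is invariant under left and right multiplication. With $\|\cdot\|$ denoting the spectral norm, $A\mapsto e^A$ is an analytic diffeomorphism from the skew-symmetric matrices with $\|A\|<\pi$ onto $\{U:d(U,I)<\pi\}$, and $d(e^A,I)=\|A\|$ there. We write $\langle A,B\rangle=\operatorname{tr}A^TB$.

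Fix a positive definite $N\times N$ matrix $X_0$, a number of steps $n$, and a speed $0<\omega<\pi/2$.

*Definition 1:* A *drift* is a sequence $Q=(Q_1,\dots,Q_n)$ in $SO(N)$ with $d(Q_k,Q_{k-1})\le\omega$, where $Q_0=I$. The source correlation at time $k$ is $X_k=Q_kX_0Q_k^T$. The set of drifts is $\mathcal S$, and $L=n\omega$ is the *total rotation* allowed.

Taking logarithms of the steps identifies $\mathcal S$ with a product of compact convex sets. Hence $\mathcal S$ is compact and connected.

*Definition 2:* A *tracker* with $m\ge1$ parameters is a pair of continuous maps
$$f:\mathcal S\to\mathbb R^m,\qquad \phi:\mathbb R^m\to SO(N).$$
Its parameter vector at time $n$ is $\Theta_n=f(Q)$, and its transform is $T_n=\phi(\Theta_n)$.

A tracker may start at the exact KLT, observe the whole drift without noise, and use unlimited memory and computation. "Unconstrained" means that $\phi$ is continuous on all of $\mathbb R^m$.

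The gradient descents of [2], from any initial condition and with any step size, are trackers with $m=K$. So is the linear random search once its random directions are fixed. The same is true of the versions that estimate the correlation from unquantized samples $x_k=X_k^{1/2}z_k$, once the $z_k$ are fixed.

The basic strategy is a fixed point argument. To each possible answer $\Theta$ we assign, continuously, a drift for which $\Theta$ is a bad answer. Running the tracker on that drift produces a new answer, and Brouwer's theorem gives a $\Theta$ for which the two agree. The difficulty is to bound the total rotation of these drifts without knowing anything about $\phi$.

Section III gives the performance criteria. Section IV gives the lower bounds and the constructions that nearly meet them. Section V treats random and quantized data.

## III. Performance Criteria

With $Y=TXT^T$, the costs used in [2] are
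$$J_1=\sum_{i\ne j}Y_{ij}^2=\operatorname{tr}X^2-\sum_iY_{ii}^2,\qquad J_2=\prod_iY_{ii}.$$
Both are minimized by a KLT, which here means any orthogonal $T$ that makes $Y$ diagonal.

By the Schur–Horn theorem [7], some $T\in SO(N)$ makes all the $Y_{ii}$ equal. Since the trace is fixed, transforms with this property are exactly the maximizers of each cost. Their coding gain $(\operatorname{tr}X/N)/J_2^{1/N}$ is 1, whereas that of a KLT can be arbitrarily large.

We also use the *angular error*, the distance $d$ from $T_n$ to the nearest KLT of $X_n$. It does not penalize reordering the eigenvectors or changing their signs.

*Lemma 1:* Let $X_0$ have distinct eigenvalues. Suppose $T_n\in SO(N)$ depends continuously on the drift and always has angular error below $\pi/4$. Then there is one $W\in SO(N)$ such that
$$d(T_n^TW,Q_n)<\pi/4\quad\text{for all }Q\in\mathcal S.\tag{1}$$

*Proof:* The KLTs of $X_n$ are the matrices $WQ_n^T$ with $W$ a KLT of $X_0$. Different choices of $W$ differ by a signed permutation, so they are at least $\pi/2$ apart. The open balls of radius $\pi/4$ around them are disjoint. The connected set $\{T_nQ_n:Q\in\mathcal S\}$ therefore lies in one ball, whose center has determinant 1. ■

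## IV. Bounds on the Number of Parameters

For $N\ge3$, define
$$\ell_m=\pi\left(\frac{m}{N-2}+2\right).$$

### A. Drifts with Prescribed Endpoints

*Lemma 2:* Let $N\ge3$ and $L>\ell_m$, and let $\mathcal B$ be a closed ball in $\mathbb R^m$. For every continuous $\psi:\mathcal B\to SO(N)$ there is a continuous $s:\mathcal B\to\mathcal S$ such that the drift $s(\Theta)$ ends at $\psi(\Theta)$.

Length bounds for families of paths that are linear in the dimension of the family are known in quantitative Morse theory [8]. The constant needed here is derived in Appendices I and II. The idea is to shorten all the paths at once by a gradient flow. A long stationary path has more than $m$ unstable directions, so a generic $m$-parameter family does not get caught on one.

### B. Loss of All Coding Gain

The misalignment $T_nQ_n$ between transform and source can be forced to take any value.

*Theorem 1:* Let $N\ge3$ and $L>\ell_m$. For every tracker with $m$ parameters and every $R\in SO(N)$, some drift gives
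$$T_nQ_n=R,\qquad\text{and hence}\qquad T_nX_nT_n^T=RX_0R^T.$$
In particular, some drift makes $T_n$ a global maximizer of both $J_1$ and $J_2$.

*Proof:* Choose a closed ball $\mathcal B$ containing the compact set $f(\mathcal S)$. Apply Lemma 2 to $\psi(\Theta)=\phi(\Theta)^TR$. The map $f\circ s$ takes $\mathcal B$ continuously into itself, so it has a fixed point $\Theta$ by Brouwer's theorem. On the drift $s(\Theta)$ we have $T_n=\phi(\Theta)$ and $Q_n=\phi(\Theta)^TR$. For the last assertion, choose $R$ so that $RX_0R^T$ has constant diagonal. ■

For a descent method, the loss can be made permanent.

*Corollary 1:* Let $N\geq3$ and $L>\ell_m$. Suppose a tracker keeps running after time $n$ with $X_t=X_n$, and each $\Theta_t\in\mathbb R^m$ is continuous in the drift. Fix $J=J_1$ or $J_2$, and suppose that on every drift $J$ is nonincreasing from time $n$ on. Then on some drift $J$ is maximal at every time $t\ge n$.

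*Proof:* Consider the set of drifts on which $J$ is maximal at time $t$. It is compact, and it is nonempty by Theorem 1 applied to $Q\mapsto\Theta_t$. These sets decrease with $t$, so they have a common point. ■

For the gradient descents of [2] with exact correlations, this conclusion holds at any step size, because the gradient vanishes at a maximizer.

### C. Tracking All Eigenvectors

Keeping every eigenvector accurate takes on the order of $N^2$ parameters per half turn. Like Gottlieb's argument and Phillips's bounds on products of exponentials [9], the proof compares a dimension with the cohomology of a loop space. It uses the standard two-form on a loop group [10].

*Theorem 2:* Let $N\ge4$ and $r=\lfloor N/2\rfloor$, and let $X_0$ have distinct eigenvalues. If
$$m\le r(r-1)\lfloor L/\pi\rfloor,$$
then every tracker with $m$ parameters has angular error at least $\pi/4$ on some drift.

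*Proof:* Suppose otherwise. Take $W$ from Lemma 1, and put $\psi=\phi^TW$ and $h=\lfloor L/\pi\rfloor$.

Let $\mathcal J$ be a component of the set of skew-symmetric $2r\times2r$ matrices with $A^2=-I$. It is the closed manifold $SO(2r)/U(r)$, of dimension $r(r-1)$. Its tangent vectors at $A$ are the skew-symmetric $B$ with $AB=-BA$. Put $M=\mathcal J^h$ and $\mathcal I=[0,h\pi]$. For $z=(A_1,\dots,A_h)\in M$, define a path in $SO(2r)\subset SO(N)$ by
$$c\big(z,(j-1)\pi+u\big)=(-1)^{j-1}(I\cos u+A_j\sin u),\qquad0\le u\le\pi.$$
It has unit speed, and its endpoints do not depend on $z$.

For $t\in\mathcal I$, the sequence $Q_k=c(z,kt/n)$ is a drift. Let $F(z,t)$ be the value of $f$ on it. By (1), $d(\psi\circ F,c)<\pi/4$ everywhere.

Let $\mathcal O$ be the union of the open balls of radius $\pi/4$ about the two endpoints. These balls are contractible and are either equal or disjoint. Put $\mathcal V=\psi^{-1}(\mathcal O)$. The formula $\exp(\lambda\log(\psi(F)c^T))\,c$, $0\le\lambda\le1$, shows that $c$ and $\psi\circ F$ are homotopic as maps of pairs
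$$(M\times\mathcal I,\ M\times\partial\mathcal I)\to(SO(N),\mathcal O).$$

We use real cohomology [11]. The bi-invariant form $\tau(\xi,\eta,\zeta)=\langle\xi,[\eta,\zeta]\rangle$ is closed and defines a class in $H^3(SO(N),\mathcal O)\cong H^3(SO(N))$. Since $\mathbb R^m$ is contractible, $\psi^*[\tau]\in H^3(\mathbb R^m,\mathcal V)$ is the coboundary of some $v\in H^2(\mathcal V)$. Pull this identity back by $F$ and integrate over $\mathcal I$. Because $F(\cdot,0)$ is constant, the result is
$$F(\cdot,h\pi)^*v=\pm[\sigma]\in H^2(M),\qquad\sigma=\int_{\mathcal I}c^*\tau.\tag{2}$$

On its $j$th segment, $c$ depends only on $u$ and $A=A_j$. Thus $\sigma$ is a sum of copies of one form $\sigma_0$, one on each factor $\mathcal J$. On that segment,
$$c^{-1}\partial_uc=A,\qquad c^{-1}\partial_Bc=(\sin u)e^{-uA}B.$$
Anticommutation gives $e^{-uA}Be^{-uA}B'=BB'$, so
$$\sigma_0(B,B')=\frac\pi2\langle A,[B,B']\rangle,\qquad\sigma_0(B,AB)=\pi\langle B,B\rangle.$$
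Since $AB$ is also a tangent vector, $\sigma$ is nondegenerate.

With $D=hr(r-1)$, the form $\sigma^{D/2}$ is therefore a volume form on $M$. By (2), $v^{D/2}\ne0$ in $H^D(\mathcal V)$. An open subset of $\mathbb R^m$ has no cohomology in degree $m$ or higher, so $D<m$. This contradicts the hypothesis. ■

### D. Constrained Parameters

If only $K$ parameters are used, restricting them to a subset of $\mathbb R^K$ does not help.

*Theorem 3:* Let $N\ge3$ and $L>\ell_K$, and let $X_0$ have distinct eigenvalues. Let $f:\mathcal S\to\mathbb R^K$ and $\phi:f(\mathcal S)\to SO(N)$ be continuous. Then $T_n=\phi(f(Q))$ has angular error at least $\pi/4$ on some drift.

*Proof:* Suppose otherwise, and put $\psi=\phi^TW$ as in Lemma 1. Extending the entries of $\psi$ and taking the orthogonal polar factor extends $\psi$ to a neighborhood of $f(\mathcal S)$. This neighborhood contains a finite union $C\supset f(\mathcal S)$ of closed cubes from a fine grid.

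A cube that is extreme in the first coordinate has a face shared with no other cube, and it can be collapsed from that face. Repeating this deforms $C$ onto a complex of dimension at most $K-1$. Since $\dim SO(N)=K$, smooth approximation on this complex shows that $\psi$ is homotopic on $C$ to a map that omits a point. After a translation, the omitted point is $I$. Pushing radially away from $I$ gives a homotopic map $\psi'$ with
$$d(\psi'(\Theta),I)\ge\pi/4\quad\text{on }C.\tag{3}$$

The map $\psi'\psi^T$ is homotopic to a constant. By the homotopy extension property [11], it extends to a continuous $\phi':\mathbb R^K\to SO(N)$. Apply Theorem 1 to $(f,\phi')$ with $R=I$. This gives a drift with $\psi'(\Theta_n)\psi(\Theta_n)^TQ_n=I$. Hence
$$d(\psi'(\Theta_n),I)=d(\psi(\Theta_n),Q_n)<\pi/4,$$
contrary to (3). ■

For $N=3$ and $N=4$, this count is exact. One can lift the drift step by step to the double cover $S^3\subset\mathbb R^4$ or $S^3\times S^3\subset\mathbb R^7$, respectively. Thus $K+1$ constrained parameters track exactly for all $L$.

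### E. Constructions

The lower bounds are nearly met by using a fresh block of parameters for each half turn.

*Theorem 4:* Let $h$ be a positive integer with $L\le h(\pi-\omega)$. There are causal trackers with the following properties on every drift and at every time $k\le n$:

(a) with $m=h(N-1)$, the first row of $T_k$ is a principal eigenvector of $X_k$;

(b) with $m=hK$, the matrix $T_k$ is a KLT of $X_k$.

*Proof:* Let $b$ be the largest integer with $b\omega<\pi$, so that $n\le hb$. Let $T_0\in SO(N)$ be a KLT of $X_0$ whose first row $v^T$ is a principal eigenvector. All parameters start at zero. The $j$th block changes only at times $a<k\le a+b$, where $a=(j-1)b$.

(a) For $w\perp e_1$, let $A(w)=e_1w^T-we_1^T$. Set
$$\phi(w_1,\dots,w_h)=e^{A(w_h)}\cdots e^{A(w_1)}T_0.$$
The map $w\mapsto e^{-A(w)}e_1$ is a homeomorphism from $\{\|w\|<\pi\}$ onto the unit sphere with $-e_1$ removed. By induction $T_aQ_av=e_1$, so $T_aQ_kv$ is within angle $b\omega<\pi$ of $e_1$. Let $w_j$ be its preimage. Then $T_kQ_kv=e_1$.

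(b) For skew-symmetric $A_j$, set $\phi(A_1,\dots,A_h)=T_0e^{A_1}\cdots e^{A_h}$. Choose $A_j=\log(Q_aQ_k^T)$. The product telescopes to $T_k=T_0Q_k^T$. ■

When the relevant eigenvalues are simple, these trackers need only the matrices $X_k$. The sign of each new eigenvector is fixed by requiring an acute angle with its predecessor.

### F. Comments and Comparisons

The comparison is sharpest for $X_0=I+\rho vv^T$ with $\rho>0$, where one eigenvector is enough to obtain a KLT. Perfect tracking is then possible with
$$m\ge(N-1)\left\lceil\frac{L}{\pi-\omega}\right\rceil,$$
while every tracker with
$$m<(N-2)\left(\frac L\pi-2\right)$$
loses all coding gain on some drift. For distinct eigenvalues and long, slow drifts, Theorems 2 and 4(b) place the number of parameters per half turn between $r(r-1)\sim N^2/4$ and $K\sim N^2/2$.

For the $K$ angles of [2], the threshold $\ell_K$ is $5\pi$ when $N=3$ or $4$, and about $\pi N/2$ for large $N$. For every even $N\ge4$ and distinct eigenvalues, total rotation $3\pi$ is already enough to force angular error $\pi/4$. There is no conflict with the simulations in [2], whose sources are generated by slowly turning the angles themselves. A slow change in the angles gives a slow change in the correlation, but the converse is false.

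These are worst-case results. They do not say that bad drifts are common. They also need both hypotheses in Definition 2. An algorithm can track forever by storing the orthogonal matrix itself, or by recomputing its angles with occasional jumps. The fixed-step random search of [2] is discontinuous and is not covered.

## V. Stochastic Update Methods

### A. Small-Step Recursions

If Theorem 1 is applied with the random inputs fixed, the bad drift may depend on those inputs. For small steps this dependence can be removed by the usual comparison with a differential equation [12].

Let $T_k=\phi(\Theta_k)$ with $\phi:\mathbb R^m\to SO(N)$ continuous, and let
$$\Theta_{k+1}=\Theta_k+\alpha\,g(\Theta_k,x_k).\tag{4}$$
Here $\Theta_0$ is fixed, and the $x_k$ are independent zero-mean Gaussian vectors with correlations $X_k$. The measurable function $g$ need not be continuous. Assume that, over all $\Theta$ and all $X$ orthogonally similar to $X_0$, the mean $\bar g(\Theta,X)=E[g(\Theta,x)]$ is Lipschitz and $E\|g(\Theta,x)\|^2$ is bounded.

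*Theorem 5:* Under these assumptions, let $N\ge3$, $L>\ell_m$, $\epsilon>0$, and $R\in SO(N)$. There is a deterministic curve $Q:[0,L]\to SO(N)$, with $Q(0)=I$ and speed at most 1, that has the following property. If $Q_k=Q(\epsilon\alpha k)$ and $n=\lfloor L/(\epsilon\alpha)\rfloor$, then $T_nQ_n\to R$ in probability as $\alpha\to0$.

Thus the coding gain at time $n$ can be made to tend to 1, however small the fixed ratio $\epsilon$ of drift speed to step size.

*Proof:* Fix $n_0>2L/\pi$ and consider drifts with $n_0$ steps and speed $L/n_0$. Interpolate each step $e^A$ by $e^{uA}$, $0\le u\le1$. This gives a curve $Q$ on $[0,L]$ with speed at most 1. Let $\bar\Theta$ solve
$$\frac{d\bar\Theta}{dt}=\bar g\big(\bar\Theta,\ Q(\epsilon t)X_0Q(\epsilon t)^T\big),\qquad\bar\Theta(0)=\Theta_0.$$
By Gronwall's inequality, $\bar\Theta(L/\epsilon)$ is continuous in the drift. Theorem 1 therefore gives a curve with $\phi(\bar\Theta(L/\epsilon))Q(L)=R$.

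For this curve, put $D_k=\|\Theta_k-\bar\Theta(\alpha k)\|$ and
$$M_k=\alpha\sum_{j<k}\big(g(\Theta_j,x_j)-\bar g(\Theta_j,X_j)\big).$$
The differential equation has one-step discretization error $O(\alpha^2)$. Hence, for $k\le n$ and a constant $C$ independent of $\alpha$,
$$D_k\le C\alpha+\|M_k\|+C\alpha\sum_{j<k}D_j.$$
Since $M_k$ is a martingale, Doob's inequality gives $E\max_{k\le n}\|M_k\|^2=O(n\alpha^2)=O(\alpha)$. The discrete Gronwall inequality gives $ED_n^2=O(\alpha)$. The result follows from the continuity of $\phi$, $\bar\Theta$, and $Q$. ■

### B. Quantized Implementation

The one-sample gradient descents of [2] satisfy these assumptions. For the product of Givens rotations $T_\Theta$ and $y=T_\Theta x$, we have $\partial y/\partial\theta_j=\Omega_j(\Theta)y$ with $\Omega_j$ smooth and periodic. For either cost, the update is therefore a polynomial in $y$ with smooth periodic coefficients.

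In the backward-adaptive mode, $y$ is replaced by its uniformly quantized version $\hat y$. Differentiating the Gaussian density shows that every moment of $y$ or $\hat y$ is a smooth function of $Y=T_\Theta XT_\Theta^T$. This matrix ranges over a compact set of positive definite matrices. So Theorem 5 holds for both costs, without quantization and at every fixed quantization step size.

## VI. Conclusions

For $N\ge3$, unconstrained parameters that are updated continuously can follow all slow sources only through a bounded total rotation. Roughly $N$ parameters per half turn are necessary and sufficient for one eigenvector, and on the order of $N^2$ for a full KLT with distinct eigenvalues. A guarantee for unlimited drift requires a narrower class of sources, discontinuous changes of parameters, or a constrained representation. With distinct eigenvalues, a continuous constrained representation must use more than $N(N-1)/2$ numbers.

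## Appendices

### I. Proof of Lemma 2

We use two published facts. They are combined as in the saddle avoidance argument of [13].

* A trajectory of the gradient flow of a real analytic function on an analytic Riemannian manifold converges to a critical point if it stays in a compact set [14].
* Suppose the derivative of a smooth local diffeomorphism at a fixed point has $u$ eigenvalues of modulus greater than 1. Then there are a neighborhood of the point and a $C^1$ disk of codimension $u$ that contains every point whose forward orbit stays in that neighborhood [15, Theorem III.7].

*Initial paths.* Choose $L'$ with $\ell_m<L'<L$, and put $\delta=(L-L')/n$. Take $\mathcal B$ to be centered at 0. Join $I$ to $\psi(0)$ by a fixed path and continue along $t\mapsto\psi(t\Theta)$. Sample this path at $p$ points, where $p$ is a large multiple of $n$. By uniform continuity, we obtain a continuous $s_0:\mathcal B\to SO(N)^p$ whose steps are all shorter than 1 and whose last entry is $\psi(\Theta)$.

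*A shortening flow.* For a sequence $(Q_1,\dots,Q_p)$ with $Q_0=I$ and steps shorter than $\pi$, put $V_k=Q_kQ_{k-1}^T=e^{A_k}$. Choose a positive integer $q$ with $(pN)^{1/(2q)}<\min(2,L'/\ell_m)$, and define
$$\mathcal E=\sum_{k=1}^p\operatorname{tr}\big[(A_k^TA_k)^q\big].$$
This function is analytic and satisfies
$$\max_k\|A_k\|^{2q}\le\mathcal E\le pN\max_k\|A_k\|^{2q}.\tag{5}$$
Thus the open set $\mathcal U=\{\mathcal E<2^{2q}\}$ contains $s_0(\mathcal B)$, and all steps in $\mathcal U$ are shorter than 2.

The gradient of $\operatorname{tr}[(A^TA)^q]$ is $\mu(A)=2qA(A^TA)^{q-1}$. The map $\mu$ is injective, since it preserves eigenvectors and replaces each eigenvalue $ia$ by $2qi\,a^{2q-1}$.

If $e^{A(t)}=e^{t\xi}e^A$, then $\xi=\int_0^1e^{uA}A'(0)e^{-uA}\,du$. As $\mu(A)$ commutes with $A$, it follows that $\langle\mu(A),A'(0)\rangle=\langle\mu(A),\xi\rangle$. Replacing $Q_k$ by $e^{t\xi}Q_k$ changes $V_k$ to $e^{t\xi}V_k$ and changes $V_{k+1}$ to a conjugate of $e^{-t\xi}V_{k+1}$. The negative gradient flow of $\mathcal E$ with the endpoint held fixed is therefore
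$$\dot Q_k=\big(\mu(A_{k+1})-\mu(A_k)\big)Q_k\quad(1\le k<p),\qquad\dot Q_p=0.\tag{6}$$

A trajectory starting in $\mathcal U$ stays in a compact subset of $\mathcal U$, so it converges to an equilibrium. At an equilibrium, all the $A_k$ equal one matrix $A$. Call the equilibrium *long* if $p\|A\|>\ell_m$.

*Avoiding long equilibria.* Appendix II shows that the linearization of (6) at a long equilibrium has more than $m$ positive eigenvalues. Apply the second fact above to the time-one map of the flow, and cover the long equilibria by countably many of the resulting neighborhoods. Every trajectory converging to a long equilibrium eventually stays in one of these. Its starting point therefore lies in a preimage of one of the disks under an iterate of the time-one map. These preimages form a countable family of $C^1$ submanifolds $\Sigma$, each of codimension greater than $m$.

Approximate $s_0$ by a smooth map $s_1$. The elements $\gamma$ of the group $SO(N)^p$ for which $\gamma s_1(\mathcal B)$ meets a given $\Sigma$ form the image of
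$$\Sigma\times\mathcal B\to SO(N)^p,\qquad(x,\Theta)\mapsto x\,s_1(\Theta)^{-1}.$$
This is a $C^1$ map from a manifold of smaller dimension, so its image has measure zero. We can thus choose $s_2=\gamma s_1$ to miss every $\Sigma$ while staying arbitrarily close to $s_0$. Choose it so that it takes values in $\mathcal U$ and its last entry is within $\delta$ of $\psi$.

*Conclusion.* Each trajectory from $s_2(\mathcal B)$ tends to an equilibrium that is not long. There,
$$\mathcal E\le pN(\ell_m/p)^{2q}<(L'/p)^{2q}.$$
Since $\mathcal E$ is nonincreasing and $\mathcal B$ is compact, there is a single finite time at which all these trajectories have $\mathcal E<(L'/p)^{2q}$. By (5), their steps are then shorter than $L'/p$.

Keep every $(p/n)$th entry and replace the last by $\psi(\Theta)$. The resulting $n$ steps depend continuously on $\Theta$ and have length at most $L'/n+\delta=\omega$. ■

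### II. Count of Unstable Directions

This calculation is a discrete form of the classical index count for geodesics in a Lie group [16].

At a long equilibrium, put $V=e^A$. Choose an orthonormal basis of $\mathbb C^N$ with $Au_j=ia_ju_j$, where $a_1=\|A\|$, $a_2=-a_1$, and $u_2=\bar u_1$. Then $\sum_{j\ge3}a_j=0$. For $j\ge3$, the skew-symmetric matrix $Z_j=u_1u_j^T-u_ju_1^T$ satisfies
$$[A,Z_j]=i\beta_jZ_j,\qquad[\mu(A),Z_j]=i\nu_jZ_j,$$
where
$$\beta_j=a_1+a_j\in[0,4),\qquad\nu_j=2q\big(a_1^{2q-1}+a_j^{2q-1}\big).$$
The $2(N-2)$ matrices $Z_j$ and $\bar Z_j$ are linearly independent.

Fix $j$ with $\beta_j>0$, so that $\nu_j>0$, and drop the subscript. In the complexified linearization of (6), consider $\delta Q_k=z_kZQ_k$ with $z_0=z_p=0$. Since $VZ=e^{i\beta}ZV$,
$$\delta V_k=z_kZV-z_{k-1}VZ=w_k[Z,V],\qquad w_k=\frac{z_k-e^{i\beta}z_{k-1}}{1-e^{i\beta}}.$$
The map $V\mapsto\mu(\log V)$ commutes with orthogonal conjugation. Its derivative therefore sends $[Z,V]$ to $[Z,\mu(A)]=-i\nu Z$. Thus
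$$\dot z_k=-i\nu(w_{k+1}-w_k)=\frac{\nu}{2\sin(\beta/2)}\Big(e^{-i\beta/2}z_{k+1}-2\cos(\beta/2)\,z_k+e^{i\beta/2}z_{k-1}\Big).$$

For $1\le l<p$, the sequence $z_k=e^{ik\beta/2}\sin(\pi lk/p)$ is an eigenvector with eigenvalue
$$\frac{\nu}{\sin(\beta/2)}\Big(\cos\frac{\pi l}{p}-\cos\frac\beta2\Big).$$
This is positive when $l<p\beta/(2\pi)$, which holds for at least $p\beta/(2\pi)-1$ values of $l$. That lower bound is trivially valid when $\beta=0$ as well. Including the complex conjugate eigenvectors, the number of positive eigenvalues is at least
$$2\sum_{j=3}^N\Big(\frac{p\beta_j}{2\pi}-1\Big)=(N-2)\Big(\frac{p\|A\|}{\pi}-2\Big)>m.\qquad■$$

## References

[1] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proc. IEEE*, vol. 64, pp. 1151–1162, 1976.

[2] V. K Goyal and M. Vetterli, "Adaptive transform coding using LMS-like principal component tracking," technical report, EPFL, 1998.

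[3] D. H. Gottlieb, "Robots and fibre bundles," *Bull. Soc. Math. Belg.*, vol. 38, 1986; "Topology and the robot arm," *Acta Appl. Math.*, vol. 11, 1988.

[4] D. R. Baker and C. W. Wampler, "On the inverse kinematics of redundant manipulators," *Int. J. Robotics Res.*, vol. 7, no. 2, pp. 3–21, 1988.

[5] P. Pavešić, "A topologist's view of kinematic maps and manipulation complexity," arXiv:1707.03899, 2017.

[6] S. Xiang and H. Li, "Revisiting the continuity of rotation representations in neural networks," arXiv:2006.06234, 2020.

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge Univ. Press, 1985.

[8] A. Nabutovsky and R. Rotman, "Length of geodesics and quantitative Morse theory on loop spaces," *Geom. Funct. Anal.*, vol. 23, pp. 367–414, 2013.

[9] N. C. Phillips, "How many exponentials?," *Amer. J. Math.*, vol. 116, pp. 1513–1543, 1994.

[10] A. Pressley and G. Segal, *Loop Groups*, Oxford Univ. Press, 1986.

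[11] A. Hatcher, *Algebraic Topology*, Cambridge Univ. Press, 2002.

[12] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. Learning Theory*, 2016.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984, pp. 115–117.

[15] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[16] J. Milnor, *Morse Theory*, Princeton Univ. Press, 1963.
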